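# Minimum-norm common fixed points of nonexpansive semigroups in Hilbert space: an exact replacement for uniform asymptotic regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Cai and Liu proved that a relaxed projected iteration converges strongly to the minimum-norm common fixed point of a uniformly asymptotically regular nonexpansive semigroup in Hilbert space. We replace their regularity hypothesis by a spectral condition that is necessary and sufficient for convergence with all anchors and all admissible parameters. We assume only that a common fixed point exists and that the sampling times are nondegenerate, which is the case if they tend to infinity. In particular, it suffices that $T_{t+s}x-T_tx$ tend weakly to zero for each fixed $x$ and $s$. We also determine the sampling sequences that work for every strongly continuous one-parameter nonexpansive semigroup with a common fixed point.

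**AMS subject classifications:** 47H20, 47J26, 43A25

**Key words:** common fixed point, minimum norm, nonexpansive semigroup, weak asymptotic regularity, spectral measure

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $\Gamma=\{T_t\mid t\in I\}$ be a semigroup of nonexpansive self-mappings of $C$. We assume throughout that
$$F:=\bigcap_{t\in I}Fix(T_t)\neq\emptyset .$$
The best approximation problem asks for the projection $P_Fu$ of a given point $u\in H$, called the anchor. For $u=0$ its solution is the minimum-norm common fixed point.

Aleyner and Censor [2] adapted Halpern's method [6] to this problem, using one operator of the semigroup at each step:
$$x_{n+1}=t_nu+(1-t_n)T_{r_n}x_n. \tag{1}$$
Their semigroup is uniformly asymptotically regular. Tang, Cai and Liu [16] added a relaxation and a projection. With a general anchor, their algorithm reads
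$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_C\big(t_nu+(1-t_n)T_{r_n}x_n\big),\qquad x_0\in C, \tag{2}$$
where $\{\alpha_n\},\{t_n\}\subset(0,1)$ satisfy
$$t_n\to0,\qquad \sum_{n=0}^\infty t_n=\infty,\qquad 0<\liminf_{n\to\infty}\alpha_n\le\limsup_{n\to\infty}\alpha_n<1. \tag{3}$$
They take $u=0$, to which the general case reduces by translation. For $I\subset\mathbb R_+$ and suitable times $r_n$ increasing to infinity, they prove that $x_n\to P_F0$ under the hypothesis
$$\lim_{r\to\infty}\ \sup_{s\in I}\ \sup_{x\in C}\|T_sT_rx-T_rx\|=0. \tag{4}$$

Related results, including Banach space versions, appear in [5, 13]. In this line of work $s$ may be held fixed and $x$ restricted to bounded sets, but uniformity in $x$ is retained. It is used because the regularity estimate is applied at the moving point $x_n$.

Regularity can be avoided by changing the algorithm. Shimizu and Takahashi [12] use integral means, and Suzuki [14] uses the average of two operators at incommensurable times. For the implicit version of (1), Akiyama and Suzuki [1] characterized the parameters that work for all strongly continuous semigroups. López Acedo and Suzuki [7] did the same for uniformly asymptotically regular ones. These results do not say for which individual semigroups (2) converges.

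We answer that question. The weak limits of translates of the orbits of $\Gamma$ determine a family $\mathcal M(\Gamma)$ of measures on a group of characters. For nondegenerate sampling times, Theorem 1 shows that (2) converges to $P_Fu$ for all $u$, $x_0$ and parameters satisfying (3) exactly when these measures give vanishing mass to the nontrivial characters that are close to $1$ on long, late blocks of $\{r_n\}$. No continuity in $t$ is assumed, and multiparameter semigroups are allowed. There are three consequences.

* Hypothesis (4) can be replaced by $T_{t+s}x-T_tx\rightharpoonup0$ for each fixed $x$ and $s$. Neither uniformity nor norm convergence is needed (Corollary 1).
* For the index sets of [16], we characterize the semigroups for which every sequence $r_n\to\infty$ works (Corollary 2). This class is strictly larger still.
* We characterize the sequences $\{r_n\}\subset\mathbb R_+$ that work for all strongly continuous semigroups. Some of them increase to infinity (Corollary 3).

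The proof passes through a block version of the demiclosedness property known as condition (Z); see Aoyama, Kimura and Kohsaka [3]. Deriving convergence from such a property uses a subsequence argument in the spirit of Maingé [9]. Our main contribution is to show that this property, which concerns moving points, is decided by the behaviour of individual orbits.

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $H_{\mathbb C}$ for the complexification of $H$. The set $F$ is closed and convex, and $p=P_Fu$ satisfies $\langle u-p,y-p\rangle\le0$ for all $y\in F$.

Let $G$ be an abelian group. Let $I\subset G$ contain $0$, be closed under addition, and satisfy $G=I-I$. We write $s\le t$ if $t-s\in I$. This relation directs $I$, and $t\to\infty$ refers to this direction.

In the setting of [16], which we call the *real case*, $I$ is an unbounded subset of $\mathbb R_+$ closed under sums and nonnegative differences. The order is then the usual one. Another example is $I=\mathbb R_+^d$.

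**Definition 1.** *A family $\Gamma=\{T_t\mid t\in I\}$ of nonexpansive self-mappings of $C$ is a nonexpansive semigroup if $T_{s+t}=T_sT_t$ for all $s,t\in I$. It is weakly asymptotically regular if $T_{t+s}x-T_tx\rightharpoonup0$ as $t\to\infty$, for each $x\in C$ and $s\in I$.*

**Definition 2.** *A sequence $\{r_n\}\subset I$ is nondegenerate if for each $s\in I$ there is an integer $K\geq1$ such that*
$$K(r_n+\dots+r_{n+K-1})\ge s\quad\text{for all large }n. \tag{5}$$

Every sequence tending to infinity is nondegenerate. In the real case, so is every sequence with $\liminf r_n>0$.

Let $\widehat G$ be the compact dual of the discrete group $G$, and let $\chi_0$ be the trivial character. Measures on $\widehat G$ are complex regular Borel measures. Put
$$e_h(\chi)=\chi(h),\qquad \widehat\mu(h)=\int e_h\,d\mu .$$
We use Bochner's theorem, the uniqueness theorem for $\widehat\mu$, and the density of the span of the $e_h$ in $L^1$ and $L^2$ of any finite positive measure; see [11].

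Fix a translation invariant mean $\mathfrak m$ on the bounded functions on $G$. Then
$$\mathfrak m(\widehat\mu)=\mu(\{\chi_0\}). \tag{6}$$
Indeed, the averages of $e_h$ over a Følner net tend to zero uniformly on compact subsets of $\widehat G\setminus\{\chi_0\}$. The corresponding averages of translates of $\widehat\mu$ therefore tend uniformly to $\mu(\{\chi_0\})$.

**Lemma 1** (Demiclosedness; see [4])**.** *If $T:C\to C$ is nonexpansive, $y_k\rightharpoonup y$ and $Ty_k-y_k\to0$, then $Ty=y$.*

**Lemma 2** (Zarantonello [17])**.** *If $T:C\to C$ is nonexpansive and $y=\sum_jc_jv_j$ is a finite convex combination of points of $C$, then*
$$\Big\|Ty-\sum_jc_jTv_j\Big\|^2\le\frac12\sum_{j,l}c_jc_l\big(\|v_j-v_l\|^2-\|Tv_j-Tv_l\|^2\big).$$

**Lemma 3.** *For each $h\in G$, let $v_i(h)\in H$ be a bounded net, defined for all large $i$. Suppose that $v_i(h)\rightharpoonup v(h)$ and $\langle v_i(h),v_i(h')\rangle\to g(h-h')$ for all $h,h'\in G$. Then $g=\widehat\sigma$ for a finite positive measure $\sigma$, and there is a linear contraction $W:L^2(\sigma)\to H_{\mathbb C}$ with $We_h=v(h)$. Consequently, for $z\in H$,*
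$$\langle v(h),z\rangle=\widehat{\mu_z}(h),\qquad\text{where }\ \mu_z=\overline{W^*z}\,\sigma .$$

**Proof.** The function $g$ is positive definite, so Bochner's theorem provides $\sigma$. For finite sums with complex coefficients, weak lower semicontinuity gives
$$\Big\|\sum_jc_jv(h_j)\Big\|^2\le\sum_{j,l}c_j\overline{c_l}\,g(h_j-h_l)=\Big\|\sum_jc_je_{h_j}\Big\|^2_{L^2(\sigma)}.$$
Thus $W$ is well defined on the span of the $e_h$ and extends by density. □

Let $x\in C$, $p\in F$ and $h,h'\in G$. The quantities
$$\|T_{t+h}x-p\|\qquad\text{and}\qquad\|T_{t+h}x-T_{t+h'}x\| \tag{7}$$
are defined and nonincreasing for large $t$, so they converge. The first limit is independent of $h$, and the second depends only on $h-h'$.

**Definition 3.** *A limit trajectory of $\Gamma$ is a map $\eta:G\to C$ for which there are $x\in C$ and a net $s_i\to\infty$ in $I$ such that*
$$T_{s_i+h}x\rightharpoonup\eta(h)\quad\text{for every }h\in G.$$
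*We denote by $\mathcal M(\Gamma)$ the set of measures $\mu$ such that $\widehat\mu=\langle\eta(\cdot),z\rangle$ for some limit trajectory $\eta$ and some $z\in H$.*

Orbits are bounded. By Tychonoff's theorem, for a given $x$ every net $s_i\to\infty$ therefore has a subnet that defines a limit trajectory. By (7) and polarization, Lemma 3 applies to $v_i(h)=T_{s_i+h}x-p$. Hence every function $\langle\eta(\cdot),z\rangle$ is the transform of a measure, namely $\mu_z+\langle p,z\rangle\delta_{\chi_0}$.

**Definition 4.** *Given $\{r_n\}\subset I$, put*
$$E_{n,L}=\{\chi\ne\chi_0\mid |\chi(r_{n+j})-1|\le1/L\ \text{ for }0\le j<L\}.$$
*A measure $\mu$ is nonresonant for $\{r_n\}$ if*
$$\lim_{L\to\infty}\limsup_{n\to\infty}|\mu|(E_{n,L})=0 .$$

The sets $E_{n,L}$ decrease with $L$. We shall detect them by the functions
$$A_{n,L}=\prod_{j=0}^{L-1}\Big(\frac1{L^2}\sum_{m=1}^{L^2}e_{mr_{n+j}}\Big).$$
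Both $A_{n,L}$ and $|A_{n,L}|^2$ are convex combinations of the $e_h$, and
$$|A_{n,L}|\ge\frac12\ \text{ on }E_{n,2L^3},\qquad |A_{n,L}|\le\frac2L\ \text{ off }E_{n,L}\cup\{\chi_0\}. \tag{8}$$
The first bound holds because each $h$ occurring in $A_{n,L}$ is a sum of at most $L^3$ terms $r_{n+j}$ with $j<L$. The second follows by summing the geometric series in a factor with $|\chi(r_{n+j})-1|>1/L$.

**Lemma 4.** *If $\{r_n\}$ is nondegenerate and $\widehat\mu(t)\to0$ as $t\to\infty$, then $\mu$ is nonresonant.*

**Proof.** We start with the classical argument for Rajchman measures (see [8]). The functions $f\in L^1(|\mu|)$ with $\widehat{f\mu}(t)\to0$ form a closed subspace containing every $e_h$. This subspace is all of $L^1(|\mu|)$, so $\widehat{|\mu|}(t)\to0$.

Given $\varepsilon>0$, choose $s\in I$ such that $|\widehat{|\mu|}(t)|\le\varepsilon$ for $t\ge s$. Choose $K$ as in (5), and call the left side of (5) $\rho_n$. For $N\ge1$ put $D_n=N^{-1}\sum_{m=1}^Ne_{m\rho_n}$. Expanding the square gives, for large $n$,
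$$\int|D_n|^2\,d|\mu|\le\|\mu\|/N+\varepsilon .$$
If $L\ge2NK^2$, then $|D_n-1|\le1/2$ on $E_{n,L}$. Hence
$$\limsup_{n\to\infty}|\mu|(E_{n,L})\le4(\|\mu\|/N+\varepsilon).$$
Since $N$ and $\varepsilon$ are arbitrary, the lemma follows. □

## 3. Main results

**Theorem 1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $\Gamma=\{T_t\mid t\in I\}$ be a nonexpansive semigroup on $C$ with $F\ne\emptyset$, and let $\{r_n\}\subset I$ be nondegenerate. The following are equivalent.*

*(a) For every $u\in H$, every $x_0\in C$ and all parameters satisfying (3), the sequence (2) converges strongly to $P_Fu$.*

*(b) If $\{y_k\}\subset C$ is bounded, $n_k\to\infty$, and*
$$\|T_{r_{n_k+j}}y_k-y_k\|\to0\quad\text{for every fixed }j\ge0, \tag{9}$$
*then every weak cluster point of $\{y_k\}$ lies in $F$.*

*(c) Every $\mu\in\mathcal M(\Gamma)$ is nonresonant for $\{r_n\}$.*

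*In particular, under (c) the iteration with $u=0$ converges strongly to the minimum-norm common fixed point. The equivalence of (a) and (b) holds without nondegeneracy.*

**Proof.** Steps 1 and 2 show that (a) and (b) are equivalent. Step 3 derives (c) from (b), and Steps 4–7 prove the converse.

**Step 1. (b) implies (a).** Put $p=P_Fu$, $R=\max\{\|x_0-p\|,\|u-p\|\}$ and
$$d_n=\|x_n-p\|^2,\qquad w_n=T_{r_n}x_n,\qquad z_n=P_C(t_nu+(1-t_n)w_n).$$
By induction $\|x_n-p\|\le R$, and so $\|z_n-w_n\|\le2Rt_n\to0$. Also
$$\|z_n-p\|^2\le(1-t_n)d_n+t_n\beta_n,\qquad\beta_n:=2(1-t_n)\langle u-p,w_n-p\rangle+t_nR^2 .$$
With $\gamma_n=\alpha_nt_n$, it follows that
$$d_{n+1}\le(1-\gamma_n)d_n+\gamma_n\beta_n-\alpha_n(1-\alpha_n)\|x_n-z_n\|^2. \tag{10}$$

Suppose that $\ell=\limsup d_n>0$. For each $\varepsilon\in(0,\ell/2)$, infinitely many $n$ satisfy both $d_{n+1}>\ell-\varepsilon$ and $\beta_n\ge\ell/2$. Otherwise (10) would give
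$$(d_{n+1}-\ell+\varepsilon)_+\le(1-\gamma_n)(d_n-\ell+\varepsilon)_+$$
for all large $n$, and $\sum\gamma_n=\infty$ would force $\limsup d_n\le\ell-\varepsilon$. Thus there are $m_k\to\infty$ with $d_{m_k+1}\to\ell$ and $\beta_{m_k}\ge\ell/2$.

Since $d_{n+1}\le d_n+o(1)$, induction on $j$ shows that $d_{m_k-j}\to\ell$ for every $j\ge0$. By (10) and (3), $x_{m_k-j}-z_{m_k-j}\to0$. Hence $x_{m_k-j}-w_{m_k-j}\to0$ and $x_{m_k-j}-x_{m_k}\to0$. So $y_k=x_{m_k}$ satisfies $T_{r_{m_k-j}}y_k-y_k\to0$ for every $j$.

Choose $L_k\to\infty$ so slowly that $L_k\le m_k/2$ and
$$\max_{0\le j\le L_k}\|T_{r_{m_k-j}}y_k-y_k\|\to0 .$$
Then (9) holds with $n_k=m_k-L_k$. By (b), $\limsup_k\langle u-p,y_k-p\rangle\le0$. This gives $\limsup_k\beta_{m_k}\le0$, a contradiction.

**Step 2. (a) implies (b).** Suppose that (9) holds and, after passing to a subsequence, that $y_k\rightharpoonup u\notin F$. Put $p=P_Fu$. Pass to a further subsequence, indexed by $k\ge2$, such that the integer intervals $J_k=[n_k,n_k+k^2)$ are disjoint and
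$$\|T_{r_n}y_k-y_k\|\le k^{-2}\qquad(n\in J_k).$$
Take $\alpha_n=1/2$. Take $t_n=1/k$ on $J_k$ and $t_n=1/(n+2)$ elsewhere. Then (3) holds, so (a) gives $x_n\to p$, and hence $w_n=T_{r_n}x_n\to p$.

For $n\in J_k$ we have $\|w_n-y_k\|\le\|x_n-y_k\|+k^{-2}$. Therefore
$$\|x_{n+1}-y_k\|^2\le\|x_n-y_k\|^2+\frac1k\langle u-w_n,w_n-y_k\rangle+O(k^{-2}),$$
with a constant independent of $n$ and $k$. As $k\to\infty$, the inner product tends to $-\|u-p\|^2$ uniformly in $n\in J_k$. For large $k$, the quantity $\|x_n-y_k\|^2$ thus decreases by at least $k\|u-p\|^2/2$ across $J_k$. This contradicts boundedness.

**Step 3. (b) implies (c).** Suppose that $\mu\in\mathcal M(\Gamma)$ is not nonresonant. Write $\widehat\mu(h)=\langle\eta(h),z\rangle$, where $T_{s_i+h}x\rightharpoonup\eta(h)$. There are $\delta>0$ and $m_L\ge L$ with $|\mu|(E_{m_L,2L^3})\ge\delta$ for every $L$. Write
$$B_L:=|A_{m_L,L}|^2=\sum_{g\in G}c_L(g)e_g .$$
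The finitely supported probability vector $c_L$ is a convolution. For $r=r_{m_L+j}$ with $0\le j<L$, one of its factors is $L^{-2}\sum_{m=1}^{L^2}\delta_{mr}$. For these $r$ we therefore have
$$\sum_g|c_L(g-r)-c_L(g)|\le2/L^2. \tag{11}$$

Put $w_L(h)=\sum_gc_L(g)\eta(h+g)$. Along a free ultrafilter on $\mathbb N$, let $w_L(h)\rightharpoonup w(h)$ for each $h$, and let $B_L\to B$ weak\* in $L^\infty(|\mu|)$. Then $\langle w(h),z\rangle=\widehat{B\mu}(h)$ and $B\ge0$. By (8), $\int_{\chi\ne\chi_0}B\,d|\mu|\ge\delta/4$. So $B\mu$ is not a multiple of $\delta_{\chi_0}$, and $w$ is not constant.

For $p,p'\in F$, the function $\langle T_tx,p-p'\rangle$ converges as $t\to\infty$, by (7). Hence $\langle w(h),p-p'\rangle$ is independent of $h$. If $w(h)$ and $w(h')$ both lie in $F$, taking them as $p$ and $p'$ shows that they coincide. We can therefore fix $h$ with $u:=w(h)\notin F$. Put $p=P_Fu$, $M=\sup_t\|T_tx\|$ and
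$$y_{L,i}=\sum_gc_L(g)T_{s_i+h+g}x\in C .$$
For fixed $L$ we have $y_{L,i}\rightharpoonup w_L(h)$. Lemma 2 and (7) give, for every $r\in I$,
$$\lim_i\Big\|T_ry_{L,i}-\sum_gc_L(g)T_{s_i+h+g+r}x\Big\|=0 .$$
In view of (11), we can choose $i=i(L)$ so that $y_L=y_{L,i(L)}$ satisfies
$$\max_{0\le j<L}\|T_{r_{m_L+j}}y_L-y_L\|\le\frac{2M+1}{L^2},\qquad|\langle u-p,y_L-w_L(h)\rangle|\le\frac1L .$$
The bounded sequence $\{y_L\}$ satisfies (9), but $\limsup_L\langle u-p,y_L-p\rangle\ge\|u-p\|^2>0$. It therefore has a weak cluster point outside $F$, contrary to (b).

**Step 4. A trajectory through the weak limit.** From now on assume (c). Let $\{y_k\}$ and $\{n_k\}$ satisfy (9), with $y_k\rightharpoonup y$. We must show that $y\in F$. Below, $\lim_k$ and $\lim_L$ are taken along a fixed free ultrafilter on $\mathbb N$.

The displacement $t\mapsto\|T_tv-v\|$ is subadditive. By (9), we can choose $K_k\to\infty$ so slowly that
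$$\rho_k:=K_k\sum_{j<K_k}r_{n_k+j}\quad\text{satisfies}\quad\|T_{\rho_k}y_k-y_k\|\to0 .$$
Nondegeneracy gives $\rho_k\to\infty$. For $h\in G$ and large $k$, put $v_k(h)=T_{\rho_k+h}y_k$. Let $\xi(h)\in C$ be its weak limit along the ultrafilter. Then $\xi$ is bounded, $\xi(0)=y$, and
$$\|T_{\rho_k}v_k(h)-v_k(h)\|\le\|T_{\rho_k}y_k-y_k\|\to0 .$$
For $t\in I$ and large $k$ we have $t\le\rho_k$, so
$$\|T_{\rho_k}v_k(h)-T_{\rho_k}v_k(h')\|\le\|v_k(h+t)-v_k(h'+t)\|\le\|v_k(h)-v_k(h')\| .$$
The outer terms have the same limit. Since $G=I-I$, it follows that $\lim_k\|v_k(h)-v_k(h')\|$ depends only on $h-h'$. In the same way, $\lim_k\|v_k(h)-p\|$ is independent of $h$ for each $p\in F$.

Expand $\|T_tv-v_k(h+t)\|^2\le\|v-v_k(h)\|^2$ about $p$ and take the limit. For all $v\in C$, $t\in I$, $h\in G$ and $p\in F$, we obtain
$$\|T_tv-p\|^2-2\langle T_tv-p,\xi(h+t)-p\rangle\le\|v-p\|^2-2\langle v-p,\xi(h)-p\rangle. \tag{12}$$

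We now use an invariant mean, as in Takahashi [15]. Define $q$ by $\langle q,z\rangle=\mathfrak m(\langle\xi(\cdot),z\rangle)$ for $z\in H$. By separation, $q\in C$. Applying $\mathfrak m$ to (12) gives $\|T_tv-q\|\le\|v-q\|$, and the choice $v=q$ shows that $q\in F$.

A translation of $H$ changes the measures in $\mathcal M(\Gamma)$ only at $\chi_0$. We may thus assume that $q=0$ and use (12) with $p=0$. We shall prove that $y=0$.

Lemma 3, applied to $v_k(h)$, gives $\sigma$, $W$ and $\mu_z$ with $We_h=\xi(h)$. By (6),
$$\mu_z(\{\chi_0\})=0\qquad(z\in H). \tag{13}$$
Taking $v=\xi(h)$ in (12) yields
$$\|T_t\xi(h)-\xi(h+t)\|^2\le\|\xi(h+t)\|^2-\|\xi(h)\|^2 .$$
Given $\varepsilon>0$, choose $h_\varepsilon$ with $\|\xi(h_\varepsilon)\|^2\ge\sup_h\|\xi(h)\|^2-\varepsilon^2$. Then
$$\|T_t\xi(h_\varepsilon)-\xi(h_\varepsilon+t)\|\le\varepsilon\qquad(t\in I). \tag{14}$$
Thus a tail of $\xi$ is uniformly close to a true orbit, as with the almost-orbits of [10].

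**Step 5. The resonant part of $\mu_z$ has a transform tending to zero.** By $L^1$–$L^\infty$ duality, there is $\varphi\in L^\infty(\sigma)$ with $0\le\varphi\le1$ such that
$$\lim_L\lim_k\int|A_{n_k,L}|^2f\,d\sigma=\int\varphi f\,d\sigma\qquad(f\in L^1(\sigma)). \tag{15}$$
By (8), every nonresonant measure $\nu$ satisfies
$$\lim_L\lim_k\int|A_{n_k,L}|^2\,d\nu=\nu(\{\chi_0\}). \tag{16}$$

Fix $z\in H$. We claim that $\widehat{\varphi\mu_z}(t)\to0$ as $t\to\infty$. If not, weak\* compactness gives a net $s_i\to\infty$ such that $e_{s_i}\to\psi$ weak\* in $L^\infty(\sigma)$ and $\int\varphi\psi\,d\mu_z\ne0$. For this net,
$$\widehat{\psi\mu_z}(h)=\lim_i\langle\xi(s_i+h),z\rangle\qquad(h\in G).$$

Let $\varepsilon>0$. Along a subnet, $T_{s_i-h_\varepsilon+h}\xi(h_\varepsilon)\rightharpoonup\eta(h)$ for all $h$, where $\eta$ is a limit trajectory. Let $\nu\in\mathcal M(\Gamma)$ have transform $\langle\eta(\cdot),z\rangle$. By (14),
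$$|\widehat{\psi\mu_z}(h)-\widehat\nu(h)|\le\varepsilon\|z\|\qquad(h\in G). \tag{17}$$
Applying $\mathfrak m$ and using (6) and (13), we get $|\nu(\{\chi_0\})|\le\varepsilon\|z\|$. Since $|A_{n_k,L}|^2$ is a convex combination of the $e_h$, (17) also gives
$$\Big|\int|A_{n_k,L}|^2\psi\,d\mu_z-\int|A_{n_k,L}|^2\,d\nu\Big|\le\varepsilon\|z\| .$$
By (c), $\nu$ is nonresonant. So (15) and (16) yield $|\int\varphi\psi\,d\mu_z|\le2\varepsilon\|z\|$. As $\varepsilon$ is arbitrary and $\psi$ does not depend on it, this is a contradiction. The claim follows.

**Step 6. The block averages of $\xi$ tend to zero in norm.** By Step 5 and Lemma 4, $\varphi\mu_z$ is nonresonant. So is its total variation $\varphi|\mu_z|$. From (13), (15) and (16),
$$\int\varphi^2\,d|\mu_z|=\lim_L\lim_k\int|A_{n_k,L}|^2\varphi\,d|\mu_z|=0 .$$
Hence, for every $z\in H$, the function $W^*z$ vanishes $\sigma$-almost everywhere on $S=\{\varphi>0\}$. It follows that $W(1_Sf)=0$ for every $f\in L^2(\sigma)$. As $W$ is a contraction,
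$$\lim_L\lim_k\|WA_{n_k,L}\|^2\le\lim_L\lim_k\int_{\widehat G\setminus S}|A_{n_k,L}|^2\,d\sigma=\int_{\widehat G\setminus S}\varphi\,d\sigma=0. \tag{18}$$

**Step 7. Conclusion.** Fix $L$ and integers $m_0,\dots,m_{L-1}\in[1,L^2]$, and put $h_k=\sum_{j<L}m_jr_{n_k+j}$. By (9) and subadditivity, $T_{h_k}y_k-y_k\to0$. Inequality (12) holds for all $v$ and $t$, so we may insert $v=y_k$, $t=h_k$ and $h=0$:
$$\|T_{h_k}y_k\|^2-2\langle T_{h_k}y_k,\xi(h_k)\rangle\le\|y_k\|^2-2\langle y_k,y\rangle .$$
Consequently $\lim_k\langle y_k,\xi(h_k)\rangle\ge\|y\|^2$. The average of $\xi(h_k)$ over all choices of $m_0,\dots,m_{L-1}$ is $WA_{n_k,L}$. Therefore
$$\|y\|^2\le\lim_k\langle y_k,WA_{n_k,L}\rangle\le\Big(\sup_k\|y_k\|\Big)\lim_k\|WA_{n_k,L}\| .$$
Taking the limit in $L$ and using (18), we obtain $y=0\in F$. □

We first apply the theorem to weaken hypothesis (4).

**Corollary 1.** *Let $\Gamma$ be a weakly asymptotically regular nonexpansive semigroup on $C$ with $F\ne\emptyset$. Let $\{r_n\}$ be nondegenerate, for instance $r_n\to\infty$. Under (3), the sequence (2) converges strongly to $P_Fu$.*

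**Proof.** Every limit trajectory satisfies $\eta(h+s)=\eta(h)$ for $h\in G$ and $s\in I$, and is therefore constant. Thus every $\mu\in\mathcal M(\Gamma)$ is a multiple of $\delta_{\chi_0}$, and (c) holds. □

The next result gives the exact replacement for (4) when all sampling sequences tending to infinity are allowed.

**Corollary 2.** *In the real case, let $\Gamma$ be a nonexpansive semigroup on $C$ with $F\ne\emptyset$. Statement (a) holds for every sequence $r_n\to\infty$ in $I$ if and only if every $\mu\in\mathcal M(\Gamma)$ satisfies*
$$\lim_{\varepsilon\downarrow0}\ \limsup_{r\to\infty,\ r\in I}|\mu|\big(\{\chi\ne\chi_0\mid|\chi(r)-1|\le\varepsilon\}\big)=0. \tag{19}$$
*The same is true if only nondecreasing sequences are considered.*

**Proof.** If $r_n\to\infty$, then (19) implies (c). If (19) fails for $\mu$, there are $\delta>0$ and an increasing sequence $s_k\to\infty$ in $I$ with
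$$|\mu|\big(\{\chi\ne\chi_0\mid|\chi(s_k)-1|\le1/k\}\big)\ge\delta .$$
Form $\{r_n\}$ by listing each $s_k$ exactly $k$ times. This sequence is nondecreasing and tends to infinity, and (c) fails for it. □

Now let $I=\mathbb R_+$. For a sequence $\{r_n\}$, let $\Omega$ be the set of real $\omega\ne0$ for which there are $n_k\to\infty$ with
$$e^{i\omega r_{n_k+j}}\to1\quad\text{for every fixed }j\ge0. \tag{20}$$

**Corollary 3.** *Let $\{r_n\}\subset\mathbb R_+$ be arbitrary. Consider strongly continuous nonexpansive semigroups $\{T_t\mid t\ge0\}$ on closed convex subsets of Hilbert spaces, with $F\neq\emptyset$.*

*(i) If $0$ is not an accumulation point of $\Omega$, then (a) holds for a given semigroup if and only if $Fix(T_{2\pi/|\omega|})=F$ for every $\omega\in\Omega$.*

*(ii) Statement (a) holds for all such semigroups if and only if $\Omega=\emptyset$.*

**Proof.** Suppose that $\omega\in\Omega$ and $y\in Fix(T_{2\pi/|\omega|})\setminus F$. The orbit of $y$ is continuous and periodic, so (20) gives (9) with $y_k=y$. Thus (b) fails, and so does (a). This proves necessity in (i). Applied to the rotations $T_tz=e^{i\omega t}z$ of the plane, it also proves necessity in (ii). Sufficiency in (ii) follows from (i).

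It remains to prove sufficiency in (i). Choose $\varepsilon>0$ with $\Omega\cap[-\varepsilon,\varepsilon]=\emptyset$. The sequence $\{r_n\}$ is nondegenerate. Otherwise there would be $n_k\to\infty$ with $r_{n_k+j}\to0$ for all $j$, and then $\Omega=\mathbb R\setminus\{0\}$.

Let $\mu\in\mathcal M(\Gamma)$ arise from the orbit of $x$. The corresponding function $g$ in Lemma 3 satisfies
$$|g(h+s)-g(h)|\le\|T_sx-T_0x\|\,\|x-p\|\qquad(s\ge0),$$
so it is continuous. By Bochner's theorem on $\mathbb R$, the measure $\mu$ is carried by the characters $h\mapsto e^{i\omega h}$. We regard it as a measure on $\mathbb R$.

If $\omega\in\Omega$, the hypothesis and Lemma 1 show that (b) holds for the constant sampling sequence $2\pi/|\omega|$. Condition (c) for that sequence gives $\mu(\{\omega\})=0$.

Suppose that $\mu$ is not nonresonant for $\{r_n\}$. Then there are $n_k\to\infty$ such that the sets $E_k=E_{n_k,k}\cap\mathbb R$ satisfy $\inf_k|\mu|(E_k)>0$. Their upper limit $Z$ lies in $\Omega$, so the restriction $\nu$ of $|\mu|$ to $Z$ has no atoms. By dominated convergence $|\mu|(E_k\setminus Z)\to0$, and hence $\liminf_k\nu(E_k)>0$.

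Finitely many intervals of length $\varepsilon$ carry all but an arbitrarily small part of $\nu$. Some such interval $J$ therefore satisfies $\limsup_k\nu(E_k\cap J)>0$. By Fatou's lemma, the upper limit of the sets $(E_k\cap J)^2$ has positive $\nu\otimes\nu$ measure. The diagonal is null, so there are distinct $\omega,\omega'\in J$ that lie together in infinitely many $E_k$. Then $\omega-\omega'\in\Omega\cap[-\varepsilon,\varepsilon]$, a contradiction. Thus (c) holds. □

Part (i) applies whenever $0<c\le r_{n+1}-r_n\le c'$ for all $n$, since then $|\omega|\ge2\pi/c'$ on $\Omega$. If the gaps are alternately $1$ and $\sqrt2$, then $\Omega=\emptyset$. This choice is suggested by Suzuki's identity $F=Fix(T_1)\cap Fix(T_{\sqrt2})$ [14].

**Example 1.** Let $\kappa$ be an atomless probability measure on $[0,1]$. Regard complex $L^2(\kappa)$ as a real Hilbert space $H=C$, and put
$$(T_tf)(\theta)=e^{2\pi it\theta}f(\theta).$$
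Then $Fix(T_\tau)=F=\{0\}$ for every $\tau>0$. Since $\|T_{t+s}f-T_tf\|$ does not depend on $t$, asymptotic regularity in norm fails even pointwise. Every limit trajectory has the form $h\mapsto e^{2\pi ih\theta}f$. Hence each $\mu\in\mathcal M(\Gamma)$ is absolutely continuous with respect to the sum of the images of $\kappa$ under $\theta\mapsto\pm2\pi\theta$.

(i) If $\kappa$ is Lebesgue measure, Corollary 1 applies by the Riemann–Lebesgue lemma.

(ii) Let $\kappa$ be the middle-thirds Cantor measure. For every $k\geq0$,
$$\Big|\int e^{2\pi i3^k\theta}\,d\kappa\Big|=\prod_{j\ge1}|\cos(2\pi/3^j)|>0 .$$
So some limit trajectory is nonzero, hence nonconstant, and $\Gamma$ is not weakly asymptotically regular. Nevertheless (19) holds. Indeed, let $3^k\le r<3^{k+1}$ and $\varepsilon<1/2$. The measure $\kappa$ is an average of copies of itself scaled by $3^{-k}$. After rescaling, the set $\{\theta\mid\operatorname{dist}(r\theta,\mathbb Z)\le\varepsilon\}$ meets each copy within at most four intervals of length $2\varepsilon$. As $\kappa$ has no atoms, the measure of this set tends to zero with $\varepsilon$, uniformly in $r\ge1$. Thus (a) holds for every $r_n\to\infty$.

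(iii) Let $\kappa$ be the law of $\sum_{k\ge2}b_k/k!$, where the $b_k$ are independent fair bits. It is atomless, and $\operatorname{dist}(n!\,\theta,\mathbb Z)\le1/n$ almost everywhere. Hence $T_{n!}f\to f$ for every $f$, and (a) fails for $r_n=n!$. The absence of nonconstant periodic orbits is therefore not sufficient in general, and the assumption on $\Omega$ in Corollary 3(i) cannot be dropped.

**Remark 1.** *Condition (4) implies weak asymptotic regularity, so Corollary 1 with $u=0$ contains Theorem 1 of [16], with the same algorithm and the same conditions on $\{\alpha_n\}$ and $\{t_n\}$. Example 1(i) shows that the extension is strict, and Example 1(ii) shows that Corollary 2 goes strictly further. The necessity statements concern convergence for all anchors, or equivalently for the minimum-norm problems of all translates of $\Gamma$, and for all parameters satisfying (3). A particular anchor or parameter sequence may still give convergence when (c) fails.*
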